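# Quartic lower bounds for quantum-inspired classical algorithms via multiparty communication complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mande and Shao used communication complexity to prove that quantum-inspired classical algorithms need $\widetilde\Omega(K)$ queries for linear regression, principal component analysis, recommendation systems and Hamiltonian simulation. Here $K$ is the normalised squared Frobenius norm of the input. We prove that each of these problems needs $\Omega(K\min\{k,K\})$ bits of communication when the rows are divided among $k$ players. This gives the quartic query bound $\Omega(K^2)$, with no logarithmic loss, even when every row may be preprocessed arbitrarily. For linear regression we obtain nearly matching upper and lower bounds in terms of $K$, the number of players, the row sparsity and the overlap. Finally, we show that estimating the largest singular value to constant accuracy needs $K^{2-o(1)}$ bits of communication.

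## 1 Introduction

Since Tang's algorithm for recommendation systems [2], many quantum algorithms for linear algebra have been matched, up to polynomial factors, by classical algorithms with sampling and query (SQ) access to the input [3]. The remaining gap is governed mainly by $K$, the squared Frobenius norm of the input matrix after normalisation. With the other parameters fixed, the quantum algorithms cost $\widetilde O(\sqrt K)$ [6, 7], and the best classical ones typically cost $\widetilde O(K^2)$ [4, 5].

Mande and Shao [1] observed that players who hold the rows of a matrix can simulate SQ access with little communication. They deduced lower bounds of $\widetilde\Omega(K)$ and asked whether harder multiparty problems would give better bounds.

Recently Chakrabarti, Herman, Kim and Ozgul [8] proved a lower bound of $\Omega(K^2/\log K)$ SQ queries by a direct argument. That bound depends on the particular operations that SQ access provides. The solution of their hard linear system is determined by the row sums of a sign matrix, so storing one extra number per row reduces the cost to $O(K)$. For the same reason, the system is easy in the communication model of [1].

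This leaves open whether a better classical data structure for the rows could narrow the quartic gap. The question is natural because the quantum algorithms themselves use a data structure for each row, together with one for the row norms [6]. We show that the answer is no, by proving quartic lower bounds on communication.

### 1.1 Main results

A *row query* returns any chosen Boolean function of one row of the input. The four sampling problems, and the meaning of $K$ for each, are stated in Section 5. Below, $\varepsilon_0>0$ is a small absolute constant, and $k$ and $K$ are at least a large absolute constant.

**Theorem 1.** *Consider $\varepsilon_0$-approximate sampling for linear regression, principal component analysis, recommendation systems or Hamiltonian simulation, on instances with parameter at most $K$.*

1. *If $k$ players hold the rows of $A$, every blackboard protocol, and hence every coordinator protocol, uses $\Omega(K\min\{k,K\})$ bits.*
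2. *Every algorithm with access to $SQ(A)$, $SQ(A^{\mathsf T})$ and row queries makes $\Omega(K^2)$ queries.*

*In the hard instances, the condition number, overlap, spectral gap and evolution time are absolute constants.*

So a data structure that preprocesses each row separately, into any number of $w$-bit words, must be probed $\Omega(K^2/w)$ times.

For regression, let $\kappa$ be the condition number and let $\|AA^+b\|/\|b\|$ be the *overlap*. Let $s$ bound the number of nonzero entries in a row.

**Theorem 2.** *Consider $\varepsilon_0$-approximate sampling for linear regression in the $k$-player coordinator model, with parameter at most $K$, row sparsity at most $s$ and overlap at least $\gamma$, where $\gamma\le 1/2$.*

1. *Let $3\le s\le K$ and $d=\lceil \log K/\log s\rceil$. Every protocol uses $\Omega(d^{-3}K\min\{k,s/\gamma^2\})$ bits, even if $\kappa=O(d)$. Every quantum-inspired classical algorithm makes $\widetilde\Omega(sK/\gamma^2)$ queries.*
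2. *For every $s$, there is a protocol using $\widetilde O\big(k+\kappa^4K\min\{k,\,s/\gamma^2,\,K/\gamma^2\}\big)$ bits.*

For polylogarithmic $\kappa$, the two communication bounds agree up to logarithmic factors and the additive term $k$.

The lower bound of [1] for principal component analysis also covers estimating the largest singular value, whereas [8] treats only sampling. We raise the exponent for this task too.

**Theorem 3.** *There are absolute constants $L,C$ such that the following holds for every $\delta>0$ and all sufficiently large integers $K$. Let each of $LK$ players hold one row of a matrix $A$ with $\|A\|_F^2=K$ and $1\le\|A\|\le C$. Estimating $\|A\|$ to within $0.03$, with probability $2/3$, needs at least $K^{2-\delta}$ bits on a blackboard. The same bound holds for the number of SQ and row queries.*

| Task | SQ queries [1] | SQ queries [8] | This paper |
|---|---|---|---|
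| The four sampling problems | $\widetilde\Omega(K)$ | $\Omega(K^2/\log K)$ | $\Omega(K^2)$ |
| Row-sparse regression | $\widetilde\Omega((\kappa^2+\sqrt K)/\gamma)$ | | $\widetilde\Omega(sK/\gamma^2)$ |
| Largest singular value | $\widetilde\Omega(K)$ | | $K^{2-o(1)}$ |

*Table 1. Lower bounds. Those in the last column hold for SQ queries and for communication among sufficiently many players.*

Several other results are close to ours. Appendix B of [8] gives an $\widetilde O(kK)$-bit protocol for well-conditioned square systems, so quartic bounds require many players. Montanaro [10] proved the two-player Fourier sampling bound used in [1]; Theorem 10 below is a multiparty counterpart. Multiparty bounds proportional to $k$ are known for frequency moments [12] and for optimisation problems whose output is a whole solution vector [13, 14]. Our protocols need only return one approximate sample.

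Menand, Waingarten and Woodruff [9] prove nearly matching quartic bounds for estimating all eigenvalues from entry queries and row norms. Dudeja and Hsu [15] prove blackboard lower bounds for recovering a planted vector. Theorem 3 concerns a single output bit and allows unrestricted interaction.

### 1.2 Summary of main ideas

For sampling, we construct a target vector $z$ whose coordinates are nearly standard Gaussian. Each coordinate is an inner product involving a sum of $k$ players' vectors in dimension $n$. A correct sampler returns an index $y$ for which $z_y$ has density close to $t^2e^{-t^2/2}/\sqrt{2\pi}$. Hence $\mathbb E\cos(2z_y)\approx-3e^{-2}$.

We show that, after $o(kn)$ bits of communication, $z_y$ retains almost all of its Gaussian fluctuation. This forces $|\mathbb E\cos(2z_y)|\le e^{-2}+o(1)$. Characteristic functions suit the multiparty setting because, given the transcript, they factorise over the players.

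Anticoncentration on large rectangles goes back to Chakrabarti and Regev [11] and was applied to sampling in [10]. A trigonometric test function is used in [8]. Our estimate for a single player uses the Gaussian-channel decomposition of Eldan [16] and of El Alaoui and Montanari [17].

For the singular value we plant a direction $v$, using a likelihood that is exactly quadratic in $v$. Gaussian integration by parts then expresses the advantage of a protocol through a few cycle statistics and one path statistic. Cycle expansions are familiar for spiked matrices [18]; the task here is to bound them after an interactive protocol. For the path term we use colour coding [19] and Tropp's method of building supermartingales from Lieb's theorem [20].

### 1.3 Outline of the paper

Section 2 gives the models and tools, and Section 3 relates queries to communication. Section 4 proves the multiparty Fourier sampling bounds. Section 5 proves Theorems 1–3, and Section 6 lists open problems.

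## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The letters $c,C$ denote positive constants that may change from line to line. Tildes hide factors polylogarithmic in the dimensions and parameters.

### 2.1 The model for quantum-inspired classical algorithms

For $x\neq0$, let $\mathcal D_x(j)=|x_j|^2/\|x\|^2$; the distribution $\mathcal D_0$ is arbitrary. To *sample $\varepsilon$-approximately* from $x$ is to output an index whose law is within $\varepsilon$ of $\mathcal D_x$ in $\ell_1$ distance. We use the elementary bound
$$\|\mathcal D_x-\mathcal D_{x'}\|_1\le 4\|x-x'\|/\|x\|.\tag{1}$$

**Definition 4.** Access $SQ(x)$ lets us read an entry of $x$, read $\|x\|$, or draw from $\mathcal D_x$. Access $SQ(A)$ consists of SQ access to every row of $A$ and to the vector of row norms. A *row query* specifies an index $i$ and a $\{0,1\}$-valued function $f$, and returns $f(A_{i*})$.

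Only queries are counted. By (1), our sampling bounds also apply to the combined cost of building SQ access to an accurate solution, with small failure probability, and drawing one sample from it.

### 2.2 Communication complexity

In the *blackboard model*, the players write bits that everyone sees. The board determines who writes next and what the output is. In the *coordinator model*, a coordinator sends a nonempty message to a player of its choice, receives a nonempty reply, and repeats until it gives the output. Each player sees only its own channel.

Both models allow shared randomness, and the cost is the worst-case total number of bits. A coordinator with no input can be simulated on a blackboard at no extra cost. In both models, independent inputs remain independent given the transcript.

### 2.3 Some background on probability

**Fact 5** ([21, Chapter 4]). *Let $G$ be an $a\times b$ matrix with independent centred rows of subgaussian norm $O(1)$. With probability at least $1-2e^{-t^2}$, we have $\|G\|\le C(\sqrt a+\sqrt b+t)$. If the entries are independent uniform signs and $a\ge b$, then with the same probability all singular values lie within $C(\sqrt b+t)$ of $\sqrt a$.*

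**Fact 6** (Lieb [22]). *For symmetric $G$, the map $M\mapsto\operatorname{tr}\exp(G+\log M)$ is concave on positive definite matrices.*

**Lemma 7.** *Suppose that, under $\mu$, the vector $S$ has independent coordinates with mean $0$, variance $1$ and $\mathbb E e^{tS_j}\le e^{t^2/2}$. Let $\nu$ have relative entropy $D$ with respect to $\mu$. Then, for every symmetric $B$,*
$$\|\mathbb E_\nu S\|^2\le2D,\qquad |\mathbb E_\nu S^{\mathsf T}BS-\operatorname{tr}B|\le C\big(\|B\|_F\sqrt D+\|B\|D\big).$$

*Proof.* Use the variational inequality $\mathbb E_\nu F\le D+\ln\mathbb E_\mu e^F$. For the first bound, take $F=\langle\mathbb E_\nu S,S\rangle$. For the second, take $F=\lambda(S^{\mathsf T}BS-\operatorname{tr}B)$. The Hanson–Wright inequality [23] gives $\ln\mathbb E_\mu e^F\le C\lambda^2\|B\|_F^2$ for $|\lambda|\le c/\|B\|$. Now optimise over $\lambda$. ∎

## 3 The connection

Call a family of instances *signed* if the magnitudes $|A_{ij}|$, and any input vector, are the same throughout the family. All our hard families are signed. For these, the simulation theorem of [1] takes the following form. Fixing the magnitudes is also the device used in [8].

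**Lemma 8.** *On a signed family, an algorithm making $T$ calls to $SQ(A)$, $SQ(A^{\mathsf T})$ and row queries gives a blackboard protocol of cost $T$, for any partition of the rows. If it makes no row queries, it gives a coordinator protocol of cost $\widetilde O(T)$.*

*Proof.* Norms and sampling distributions do not depend on the instance, so these calls need no communication. On a blackboard, all players run the algorithm with the shared randomness, so all know the next query. The owner of the relevant row writes the requested sign or Boolean value. In the coordinator model, the coordinator runs the algorithm and sends the address of each queried entry to its owner. ∎

## 4 Multiparty Fourier sampling

Let $N$ be a power of two, and let $H$ be the $N\times N$ Walsh–Hadamard matrix, normalised so that $H=H^{\mathsf T}=H^{-1}$.

**Definition 9.** Let $k$ divide $m$. Each of $k$ players holds $m/k$ rows of $X\in\{\pm1\}^{m\times n}$. Put $\alpha=X^{\mathsf T}\mathbf 1/\sqrt m$. The task is to sample from $z\in\mathbb R^N$, defined in one of two ways.

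* **(a) Blackboard version.** Here $k$ divides $N$ and $N\le n^2$. Each of $k$ further players holds $N/k$ rows of $Y\in\{\pm1\}^{N\times n}$, and $z=HY\alpha/\sqrt n$.
* **(b) Coordinator version.** Here $N=n$. The coordinator holds $g\in\{\pm1\}^n$, and $z=H\operatorname{diag}(g)\alpha$.

**Theorem 10.** *Let $k$ and $n$ exceed a suitable absolute constant. In either version, a protocol whose $\ell_1$ error is at most $1/4$, on average over uniform inputs, uses $\Omega(kn)$ bits.*

We first treat one player.

**Lemma 11.** *Let $X$ be uniform on a subset of $\{\pm1\}^{r\times n}$ of density $e^{-D}$. Let $S=X^{\mathsf T}h$ for a unit vector $h$, and let $\sigma\ge1$. There is a matrix $0\preceq M\preceq I$ such that*
$$\operatorname{tr}(I-M)\le n/\sigma^2+C\sqrt{nD}$$
*and, for every $v\in\mathbb R^n$,*
$$|\mathbb Ee^{\mathrm i\langle v,S\rangle}|\le\exp\big(-\tfrac12v^{\mathsf T}Mv+\sigma^4\|v\|^4\big).$$

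*Proof.* If $D>n$, take $M=0$. Otherwise let $W=S+\sigma G$, where $G$ is an independent standard Gaussian vector. Let $S'$ be a conditionally independent copy of $S$ given $W$. Put $\Sigma=\mathbb E\operatorname{Cov}(S\mid W)$ and $\xi=\langle v,S-S'\rangle$. Then $\mathbb E\xi^2=2v^{\mathsf T}\Sigma v$.

Both $W-S$ and $W-S'$ have the law of $\sigma G$, so $\mathbb E\xi^4\le48\sigma^4\|v\|^4$. Since $\cos x\le1-x^2/2+x^4/24$,
$$|\mathbb Ee^{\mathrm i\langle v,S\rangle}|^2\le\mathbb E\big|\mathbb E[e^{\mathrm i\langle v,S\rangle}\mid W]\big|^2=\mathbb E\cos\xi\le1-v^{\mathsf T}\Sigma v+2\sigma^4\|v\|^4.$$
Obtain $M$ from $\Sigma$ by replacing each eigenvalue larger than $1$ by $1$. The second claim follows.

Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue less than $1$. Then
$$\operatorname{tr}(I-M)=\big(\operatorname{tr}P-\mathbb E\|PS\|^2\big)+\mathbb E\big\|P\,\mathbb E[S\mid W]\big\|^2.$$
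By Lemma 7, the first term is at most $C\sqrt{nD}$. The relative entropy of the law of $X$ given $W$, with respect to the uniform law on the whole cube, has mean $D+I(X;W)$. So the second term is at most $2D+2I(X;W)$, again by Lemma 7. Finally,
$$2I(X;W)\le\mathbb E\|S\|^2/\sigma^2\le n/\sigma^2+C\sqrt{nD}.\qquad∎$$

*Proof of Theorem 10.* If the theorem fails, there is a sequence of such protocols with $k,n\to\infty$ and cost $T=o(kn)$. Let $\hat y$ denote the output. In both versions $z_y=\langle\beta_y,\alpha\rangle/\sqrt n$, where $\beta_y=Y^{\mathsf T}He_y$ in (a) and $\beta_y=\sqrt n\operatorname{diag}(g)He_y$ in (b).

*Consequence of accuracy.* The law of $z_y$ does not depend on $y$. It is a normalised sum of $n$ independent centred terms, each of variance $1$ and fourth moment at most $9$. The central limit theorem and uniform integrability give
$$\mathbb E z_y^2\cos(2z_y)\to(1-2^2)e^{-2}=-3e^{-2}.$$

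Also $\mathbb E\big|\|z\|^2/N-1\big|\to0$. Indeed, $\|\alpha\|^2/n$ has mean $1$ and variance at most $2/n$, and in (b) it equals $\|z\|^2/N$. In (a), given $\alpha$, the quantity $\|z\|^2/N$ has mean $\|\alpha\|^2/n$ and variance at most $2\|\alpha\|^4/(n^2N)$.

Since $\sum_y|\mathcal D_z(y)-z_y^2/N|=\big|1-\|z\|^2/N\big|$, we conclude that eventually
$$\mathbb E\cos(2z_{\hat y})\le-3e^{-2}+\tfrac14+o(1)<-0.15.\tag{2}$$

*Consequence of low cost.* Fix the random coins; the estimates below are uniform in them. Fix also a constant $\sigma\geq1$, and write $\beta=\beta_{\hat y}$.

Condition on the transcript $\Pi$, and in (b) also on $g$. The players' inputs are then independent and uniform on sets $R_i$ of densities $e^{-D_i}$. The mean of $\sum_iD_i$ is the entropy of $\Pi$ (given $g$ in (b)), which is $O(T+1)$.

Write $\alpha=k^{-1/2}\sum_iS_i$, where $S_i$ is the normalised sum of the rows of $X$ held by player $i$. Let $M_i$ be given by Lemma 11, and put $M=\frac1k\sum_iM_i$. Multiply the $k$ bounds and use $\min\{1,e^{-a+b}\}\le e^{-a}+b$, valid for $a,b\ge0$. Under the conditioning, this gives
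$$|\mathbb Ee^{\mathrm i\langle v,\alpha\rangle}|\le e^{-v^{\mathsf T}Mv/2}+\sigma^4\|v\|^4/k\qquad\text{for all }v.\tag{3}$$
Averaging over the conditioning and using concavity of the square root,
$$\mathbb E\operatorname{tr}(I-M)/n\le\sigma^{-2}+o(1).\tag{4}$$

*Version (a).* Given $\Pi$, the index $\hat y$ is fixed. The vector $\beta$ is independent of $\alpha$, and it too is $k^{-1/2}$ times a sum of $k$ independent vectors of the form in Lemma 11. So it satisfies (3) and (4) with some matrix $M'$.

By Hanson–Wright and a union bound over the $N\le n^2$ indices, $\mathbb E\max_y\|\beta_y\|^4=O(n^2)$. Hence (3) with $v=2\beta/\sqrt n$ gives
$$|\mathbb Ee^{2\mathrm iz_{\hat y}}|\le\mathbb Ee^{-2\beta^{\mathsf T}M\beta/n}+o(1).\tag{5}$$
Let $G$ be an independent standard Gaussian vector and put $w=2M^{1/2}G/\sqrt n$. Then $e^{-2\beta^{\mathsf T}M\beta/n}=\mathbb E_Ge^{\mathrm i\langle w,\beta\rangle}$ and $\mathbb E\|w\|^4\le48$. Applying (3) to $\beta$, the right side of (5) is at most
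$$\mathbb Ee^{-2G^{\mathsf T}BG/n}+o(1),\qquad\text{where } B=M^{1/2}M'M^{1/2}.$$
We have $0\preceq B\preceq I$ and $\operatorname{tr}(I-B)\le\operatorname{tr}(I-M)+\operatorname{tr}(I-M')$. As $e^{-x}$ is $1$-Lipschitz for $x\ge0$,
$$|\mathbb Ee^{2\mathrm iz_{\hat y}}|\le\mathbb Ee^{-2\|G\|^2/n}+\tfrac2n\,\mathbb E\operatorname{tr}(I-B)+o(1)\le e^{-2}+4\sigma^{-2}+o(1).\tag{6}$$

*Version (b).* Now $\beta$ is fixed by the conditioning and $\|\beta\|^2=n$. So (5) holds, and its right side is at most
$$e^{-2}+\frac2{kn}\sum_i\mathbb E\,\beta^{\mathsf T}(I-M_i)\beta+o(1).$$
The set $R_i$, and hence $M_i$, depends only on the messages $\Pi_i$ on channel $i$. Marking the last bit of each message encodes $\Pi_i$ as a string of length $|\Pi_i|$ over four letters. Therefore
$$I(g;\Pi_i,\hat y)\le h_i:=C(1+\mathbb E|\Pi_i|)+\ln n.$$
Given $(\Pi_i,\hat y)$, the matrix $M_i$ is fixed, and $\beta$ is $g$ with a fixed set of signs changed. Lemma 7 and concavity give
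$$\mathbb E\,\beta^{\mathsf T}(I-M_i)\beta\le\mathbb E\operatorname{tr}(I-M_i)+C\big(\sqrt{nh_i}+h_i\big).$$
Since $\frac1k\sum_ih_i=o(n)$, the final bound in (6) holds here too.

Take $\sigma=100$. As $e^{-2}<0.136$, that bound contradicts (2). ∎

## 5 Lower bounds for quantum-inspired classical algorithms

Both sampling reductions end with the following observation.

**Lemma 12.** *Suppose an input of Definition 9 determines a vector $x$. Fix a set of coordinates of $x$ and a map from this set to $[N]$. Suppose that, for a $1-o(1)$ fraction of inputs, the set has $\mathcal D_x$-mass at least $p$, and the image of the conditional distribution is within $1/10$ of $\mathcal D_z$. Then sampling $(p/20)$-approximately from $x$ on these inputs costs $\Omega(pkn)$ bits.*

*Proof.* Run the sampler $\lceil10/p\rceil$ times and return the image of the first sample that lies in the set. Each run hits the set with probability at least $p/2$, so all runs miss with probability at most $e^{-5}$. Conditioning multiplies the sampler's error by at most $2/p$. The average error is therefore at most $\frac1{10}+\frac1{10}+2e^{-5}+o(1)<\frac14$, and Theorem 10 applies. ∎

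### 5.1 The four sampling problems

These are the sampling tasks considered in [1].

**Problem (Linear regression).** Sample from $A^+b$. Here $K=\|A\|_F^2/\sigma_{\min}^2$ and $\kappa=\|A\|/\sigma_{\min}$, where $\sigma_{\min}$ is the least nonzero singular value.

**Problem (Principal component analysis).** Sample from the top right singular vector of $A$. Here $K=\|A\|_F^2/\|A\|^2$.

**Problem (Recommendation systems).** Sample from a given row of $A_{\ge\sigma}$, the matrix obtained by discarding the singular values below $\sigma$. Here $K=\|A\|_F^2/\sigma^2$.

**Problem (Hamiltonian simulation).** Sample from $e^{\mathrm i\mathcal Ht}b$, where $\mathcal H$ is Hermitian and $\|\mathcal H\|\le1$. Here $K=t^2\|\mathcal H\|_F^2$. We take $\mathcal H=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$, and the players and row queries refer to the rows of $A$. Access $SQ(\mathcal H)$ is provided by $SQ(A)$ and $SQ(A^{\mathsf T})$.

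*Proof of Theorem 1.* One matrix serves for all four problems. Let $m$ and $L$ be powers of two, with $L$ a large constant, and put $n=Lm$ and $N=Ln$. Given $X,Y$ as in Definition 9(a), set
$$P=\frac X{\sqrt n},\qquad Q=\frac Y{\sqrt N},\qquad u=\frac{\mathbf 1}{\sqrt m},\qquad A=\begin{pmatrix}u^{\mathsf T}&0&0\\I_m&P&0\\0&Q&H\end{pmatrix}.$$
This family is signed, and each row of $A$ involves at most one row of $X$ or $Y$. Also $\|A\|_F^2=1+2m+n+N$.

By Fact 5, with probability $1-o(1)$ all singular values of $P$ and $Q$ are within $\eta=C/\sqrt L$ of $1$. We restrict to such inputs. Replace these singular values by $1$ to obtain $P_0,Q_0$, and let $A_0$ be the corresponding matrix. Then $P_0P_0^{\mathsf T}=I_m$, $Q_0^{\mathsf T}Q_0=I_n$ and $\|A-A_0\|\le2\eta$. The unit vector $w=HQ_0P_0^{\mathsf T}u$ is within $3\eta$ of $HQP^{\mathsf T}u=z/\sqrt N$.

For a unit vector $a\in\mathbb R^m$, put
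$$f_1=(a,0,0),\qquad f_2=(0,P_0^{\mathsf T}a,0),\qquad f_3=(0,0,HQ_0P_0^{\mathsf T}a),$$
$$g_1=(1,0,0),\qquad g_2=(0,a,0),\qquad g_3=(0,0,Q_0P_0^{\mathsf T}a).$$
Then $A_0f_1=\langle u,a\rangle g_1+g_2$, $A_0f_2=g_2+g_3$ and $A_0f_3=g_3$.

Let $a$ range over an orthonormal basis containing $u$. Complete the bases using $\ker P_0$, its image under $Q_0$, and $\ker Q_0^{\mathsf T}$. This exhibits $A_0$ as an orthogonal direct sum of the blocks
$$J=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix},\qquad\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\end{pmatrix},\qquad\begin{pmatrix}1\end{pmatrix},$$
with multiplicities $1$, $m-1$, $n-m$ and $N-n$.

The singular values of $J$ are $2\cos(j\pi/7)$ for $j=1,2,3$, or approximately $1.802$, $1.247$ and $0.445$. Those of the other blocks lie in $[1,\sqrt3]$. So for small $\eta$, the matrix $A$ has full row rank, condition number at most $5$, and a constant gap below its largest singular value.

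From now on take $a=u$, so that $f_3=(0,0,w)$. For $A_0$, the four target vectors are as follows.

* *Regression.* With $b=g_1$, the overlap is $1$ and $A_0^+b=f_1-f_2+f_3$.
* *Principal component analysis.* The target is the Perron vector of $J^{\mathsf T}J$. It has positive coefficients on $f_1,f_2,f_3$.
* *Recommendation systems.* With $\sigma=1.77$, only the top singular value is kept. The first row of the truncated matrix is a nonzero constant multiple of the preceding vector, because the Perron vector of $JJ^{\mathsf T}$ is positive.
* *Hamiltonian simulation.* On $g_1,f_1,g_2,f_2,g_3,f_3$, the matrix $\mathcal H_0$ built from $A_0$ acts as the adjacency matrix of a path. Hence $\langle f_3,e^{\mathrm i\tau\mathcal H_0}g_1\rangle=(\mathrm i\tau)^5/5!+O(\tau^6)$. Fix $\tau\in(0,1/2]$ for which this is nonzero, and use the matrix $\tau A$ with $t=1$ and $b=g_1$.

In every case the target has constant norm, and its last $N$ coordinates equal $c_*w$. The constant $c_*\ne0$ does not depend on $L$.

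Passing from $A_0$ to $A$ moves the target by $O(\eta)$, up to sign, with constants independent of $L$. For regression this follows from $A^+=A^{\mathsf T}(AA^{\mathsf T})^{-1}$. For the next two problems it follows from the gap and the Davis–Kahan theorem. For the last it follows from $\|e^{\mathrm iM}-e^{\mathrm iM'}\|\le\|M-M'\|$ for Hermitian $M,M'$.

By (1), Lemma 12 applies to the last $N$ coordinates, with an absolute constant $p$, once $L$ is large enough. Choose $m=\Theta(K)$ so that the parameter of the instance is at most $K$. Use $2k'$ of the players, where $k'$ is the largest power of two not exceeding $\min\{k/2,m\}$. The cost is $\Omega(k'n)=\Omega(K\min\{k,K\})$. The query bound follows from Lemma 8 with $k'=m$. ∎

### 5.2 Row-sparse regression

*Proof of Theorem 2(1).* Let $n$ be the largest power of two not exceeding $cK/d^3$. Let $r$ be the largest power of two not exceeding $\min\{s-1,n\}$. We claim that $r=\Theta(s)$ and $r^{2d}\ge n$. If $r<n$, this holds because $r^2\ge2r\ge s$. If $r=n$, then $s>n\ge\sqrt K$, so $d\le2$ and $n=\Theta(K)$.

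Let $m$ be the power of two in $[Lrd/\gamma^2,\,2Lrd/\gamma^2)$, with $L$ a large constant, and take $X,g$ as in Definition 9(b). Cut $X/\sqrt m$ into $n/r$ blocks of $r$ columns, and let $B$ be the block diagonal matrix with these blocks. Then $B^{\mathsf T}\mathbf 1=\alpha$. We have $\log n=O(rd)$. So Fact 5 and a union bound show that, with probability $1-o(1)$, all singular values of $B$ are within $\eta=C/\sqrt L$ of $1$. We may also assume that $\|\alpha\|^2$ is within $\eta n$ of $n$.

By grouping the tensor factors of $H$, write $H\operatorname{diag}(g)=U_{2d}\cdots U_1$, where each $U_j$ is orthogonal and has at most $r$ nonzero entries per row. Only the signs in $U_1$ depend on $g$. Put $U_j=I$ for $2d<j\le4d$. Let $(A,b)$ be the following least squares problem in $x_0,\dots,x_{4d}\in\mathbb R^n$ and $\xi\in\mathbb R$:
$$Bx_0=\mathbf 1,\qquad x_j-U_jx_{j-1}=0\quad(1\le j\le4d),\qquad2\sqrt L\,\xi=2\sqrt{Ldn}.$$
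The family is signed and has row sparsity at most $r+1\le s$.

We can write $A=\operatorname{diag}(B,I,\dots,I,2\sqrt L)\,(I-\mathcal N)$, where $\|\mathcal N\|\le1$ and $\mathcal N^{4d+1}=0$. Hence $\|A\|=O(1)$ and $\sigma_{\min}\ge(1-\eta)/(4d+1)$. Since $\|A\|_F^2=n+8dn+4L$, the parameter is at most $K$ when $c$ is small, and $\kappa=O(d)$.

The solution is
$$x_0=(B^{\mathsf T}B)^{-1}\alpha,\qquad x_j=U_j\cdots U_1x_0,\qquad\xi=\sqrt{dn}.$$
The last equation holds exactly, so the squared overlap is at least
$$\frac{4Ldn}{4Ldn+mn/r}\ge\frac1{1+1/(2\gamma^2)}\ge\gamma^2.$$

The $2d$ blocks $x_j$ with $j>2d$ all equal a vector within $O(\eta)\|z\|$ of $z$. Together they carry at least a quarter of the squared norm of the solution. So Lemma 12 applies with $p=1/4$.

Let $k'$ be the largest power of two not exceeding $\min\{k-1,m\}$. Each of $k'$ players holds the rows of $B$ formed from its own rows of $X$. One more player holds the other rows of $A$, and the coordinator of Definition 9(b) simulates that player for free. The cost is $\Omega(k'n)=\Omega(d^{-3}K\min\{k,s/\gamma^2\})$. Lemma 8 with $k'=m$ gives the query bound. ∎

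The upper bound combines standard sketching tools [24]. We assume that the entries have polylogarithmically many bits, that the bounds $K,\kappa,\gamma$ are known, and that $\|A\|$ is known up to a constant factor.

*Proof of Theorem 2(2).* Let $A=U\Sigma V^{\mathsf T}$ be the compact singular value decomposition and put $x_*=A^+b$. The rank is at most $K$. Let $\eta$ be a small constant.

*A protocol of cost $\widetilde O(\kappa^2kK)$.* The players share a normalised random sign matrix $G$ with $O(K)$ columns. With probability $1-\eta$ it satisfies $\|V^{\mathsf T}GG^{\mathsf T}V-I\|\le\eta$ [21, 24]. In that case
$$A^{\mathsf T}(AGG^{\mathsf T}A^{\mathsf T})^+b=V(V^{\mathsf T}GG^{\mathsf T}V)^{-1}V^{\mathsf T}x_*$$
is within $2\eta\|x_*\|$ of $x_*$.

Starting from $y=0$, the players iterate $y\leftarrow y+h(b-AGG^{\mathsf T}A^{\mathsf T}y)$, where $h=\Theta(\|A\|^{-2})$ is at most $1/(2\|A\|^2)$. Each player stores the coordinates of $y$ belonging to its rows. A step requires only that the coordinator sum the local contributions to $G^{\mathsf T}A^{\mathsf T}y$ and return the result. The iteration is nonexpansive, so polylogarithmic precision suffices and a step costs $\widetilde O(kK)$ bits. After $\widetilde O(\kappa^2)$ steps, $\|A^{\mathsf T}y-x_*\|\le3\eta\|x_*\|$.

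The vector $A^{\mathsf T}y$ is a sum of $k$ locally known vectors. There is a one-pass streaming algorithm that uses polylogarithmic space and samples, to any constant accuracy, from a vector given by additive updates [25]. The players pass its state along, at cost $\widetilde O(k)$.

*Reducing the number of rows.* Sample $q$ rows independently with probabilities $p_i=\|A_{i*}\|^2/\|A\|_F^2$, and rescale each by $(qp_i)^{-1/2}$. Let $S$ be the sampling matrix. Arranging this costs $\widetilde O(k+q)$ bits, by the simulation of SQ access in [1].

We have $\|U_{i*}\|^2\le Kp_i$. So for $q\ge CK\log K$, the matrix Chernoff bound gives $\|U^{\mathsf T}S^{\mathsf T}SU-I\|\le1/2$ with probability $1-\eta$. The residual $b_\perp=b-Ax_*$ satisfies $U^{\mathsf T}b_\perp=0$, and hence $\mathbb E\|U^{\mathsf T}S^{\mathsf T}Sb_\perp\|^2\le K\|b\|^2/q$. Thus, with probability $1-2\eta$,
$$\|(SA)^+Sb-x_*\|\le\frac{2\|U^{\mathsf T}S^{\mathsf T}Sb_\perp\|}{\sigma_{\min}}\le2\sqrt{\frac K{\eta q}}\;\frac\kappa\gamma\,\|x_*\|.$$
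It is therefore enough to solve the sampled problem with $q=\widetilde O(\kappa^2K/\gamma^2)$. The players can send the sampled rows to the coordinator, at cost $\widetilde O(qs)$. Alternatively, the at most $q$ players who own these rows can run the first protocol on $SA$, whose condition number is $O(\kappa)$. The cheapest of the three options gives the stated bound. ∎

### 5.3 The largest singular value

We now prove Theorem 3. Put $n=K$ and $m=Ln$. Player $i$ holds $x_i\in\{\pm1\}^n$, and $A$ has rows $x_i^{\mathsf T}/\sqrt m$. This family is signed and $\|A\|_F^2=n$, so by Lemma 8 it suffices to treat blackboard protocols. Fix $\delta\in(0,1)$. In this section constants may depend on $L$ and $\delta$, and *negligible* means $n^{-\omega(1)}$.

**The input distribution.** Let $\mu$ be uniform on $\{\pm1\}^n$. For $0\le\theta\le1/8$ and $\|v\|^2\le4$, let $\mathsf P=\mathsf P_{\theta,v}$ have density
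$$\ell(x)=1+\theta\,v^{\mathsf T}(xx^{\mathsf T}-I)v$$
with respect to $\mu$. We have $\ell\ge1/2$, $\mathbb E_\mu\ell=1$ and $\mathbb E_\mu\ell^2\le2$. The law $\mathsf P$ is symmetric, and it is $O(1)$-subgaussian by Cauchy–Schwarz. The rows are drawn independently from $\mathsf P$.

Write $\hat x_i=x_i/\sqrt n$, and define
$$W_i=\frac{\hat x_i\hat x_i^{\mathsf T}-I/n}{\ell(x_i)},\qquad\mathcal E_j=\sum_{i_1,\dots,i_j\text{ distinct}}W_{i_1}\cdots W_{i_j}.$$
Note that $\mathbb E_{\mathsf P}W_i=0$, $\operatorname{tr}W_i=0$ and $\|W_i\|\le2$.

Let $\hat X_S$ have rows $\hat x_i^{\mathsf T}$ for $i\in S$, and put $\rho=C\log n/\sqrt n$. Let $\mathcal G$ be the event that
$$\|\hat X_{[m]}\|\le C\qquad\text{and}\qquad\|\hat X_S\hat X_{S'}^{\mathsf T}\|\le\rho\sqrt{\max\{|S|,|S'|\}}\quad\text{for all disjoint }S,S'.\tag{7}$$
Its complement has negligible probability. The first bound is Fact 5. For the second, let $h=\max\{|S|,|S'|\}$, condition on rows in $S'$ with $\|\hat X_{S'}\|\le C$, and apply Fact 5 with $t=\sqrt h\log n$. Then take a union bound over the at most $(m+1)^{2h}$ pairs for each $h$.

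**The protocol.** Take a deterministic protocol that accepts or rejects and has cost at most $n^{2-\delta}$. Replace each bit by $O(\log n)$ copies, each flipped privately with probability $1/4$, and decode by majority. This changes the acceptance probability on every input by $o(1)$. The new transcript $\Pi$ has length at most $\zeta^2n^2$, where $\zeta=n^{-\delta/3}$.

At every moment, the rows are independent given the board. Suppose player $i$ has written $t_i$ bits. Its conditional law $\nu_i$ is proportional to $q_i\mathsf P$, where $q_i(x)$ is the likelihood of those bits, and $\max q_i/\min q_i\le3^{t_i}$.

Let $\Gamma_i$ be the mean of $xx^{\mathsf T}$ under the law proportional to $q_i\mu$. Then
$$\mathbb E_{\nu_i}W_i=\omega_i(\Gamma_i-I)/n,\qquad\text{where }\omega_i=\mathbb E_{\nu_i}[1/\ell]\le2.$$
The law proportional to $q_i\mu$ has relative entropy at most $t_i\ln3$ with respect to $\mu$. Lemma 7, together with the trivial bound $\|\Gamma_i-I\|_*\le2n$, gives
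$$\|\Gamma_i\|\le C(1+t_i),\qquad\|\mathbb E_{\nu_i}W_i\|_*\le C\sqrt{t_i/n}.\tag{8}$$

From here on, $\nu_i$ and $t_i$ refer to the end of the protocol, and a bar denotes conditional expectation given $\Pi$. The next two lemmas hold uniformly in $\theta$ and $v$.

**Lemma 13 (Cycles).** *For fixed $j\ge2$, we have $\mathbb E(\operatorname{tr}\overline{\mathcal E}_j)^2=\widetilde O(\zeta)$.*

*Proof.* Write $Z=\operatorname{tr}\mathcal E_j=\sum_{|S|=j}Z_S$, where $Z_S$ collects the orderings of $S$. As the $W_i$ are independent and centred, $\mathbb EZ^2=\sum_S\mathbb EZ_S^2$.

Given $\Pi$, let $\mathbb E_i$ denote integration of row $i$ against $\nu_i$. These are commuting orthogonal projections on $L^2(\bigotimes_i\nu_i)$. In the orthogonal Hoeffding decomposition of $Z$, the constant component is $\overline Z$. The component indexed by a $j$-element set $S$ is $\prod_{i\in S}(1-\mathbb E_i)Z_S$. Since $\prod_{i\in S}(1-\mathbb E_i)\succeq1-\sum_{i\in S}\mathbb E_i$,
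$$\mathbb E[Z^2\mid\Pi]\ge\overline Z^{\,2}+\sum_S\mathbb E\Big[Z_S^2-\sum_{i\in S}Z_S\,\mathbb E_iZ_S\ \Big|\ \Pi\Big].$$
Averaging over $\Pi$ and cancelling gives
$$\mathbb E\overline Z^{\,2}\le\mathbb E\sum_i\sum_{S\ni i}|Z_S|\,|\mathbb E_iZ_S|.\tag{9}$$
All terms are polynomially bounded, so the complement of $\mathcal G$ contributes negligibly.

On $\mathcal G$, expand each $W_i$ into its rank-one part and its scalar part. By (7), $|\langle\hat x_i,\hat x_{i'}\rangle|\le\rho$ for $i\ne i'$. A term of $Z_S$ with $p\ge2$ rank-one factors is $O(\rho^pn^{p-j})$, and a term with $p\le1$ is $O(n^{1-j})$. Thus $|Z_S|=O(\rho^j)$.

Next, for all unit vectors $a,b$ we have
$$\sum_{i_2,\dots,i_j\text{ distinct}}|a^{\mathsf T}W_{i_2}\cdots W_{i_j}b|=O\big((m\rho)^{j-2}\big).\tag{10}$$
To see this, expand again. The sum over each scalar factor is $O(m/n)=O(1)$. Terms with one rank-one factor contribute $O\big(\sum_i|\langle a,\hat x_i\rangle\langle\hat x_i,b\rangle|\big)=O(1)$. With $p\ge2$ rank-one factors, each of the two end sums is $O(\sqrt m)$ by Cauchy–Schwarz, and the interior contributes $m^{p-2}\rho^{p-1}$. The total is $O((m\rho)^{p-1})$. Since $p\le j-1$, this proves (10).

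Apply (10) to the singular vectors of $\overline W_i$ and use cyclicity of the trace. This gives
$$\sum_{S\ni i}|\mathbb E_iZ_S|=O\big((m\rho)^{j-2}\big)\,\|\overline W_i\|_*.$$
By (8), on $\mathcal G$ the sum in (9) is therefore at most
$$O\big((m\rho^2)^{j-1}\big)\cdot\frac1m\sum_i\sqrt{t_i/n}=\widetilde O(\zeta).\qquad∎$$

**Lemma 14 (Paths).** *For fixed even $d$, we have $\mathbb E\|\overline{\mathcal E}_d\|=\widetilde O(\zeta^{d/4})$.*

*Proof.* Give each player an independent uniform colour in $[d]$, and let $V_a$ be the sum of the $W_i$ of colour $a$. Then $\mathcal E_d$ is $d^d$ times the average of $V_1\cdots V_d$ over colourings. Fix a colouring. By conditional independence, $\overline{V_1\cdots V_d}=\overline V_1\cdots\overline V_d$. All these norms are polynomially bounded. So it suffices to show that, except with negligible probability,
$$\|\overline V_a\overline V_b\|=\widetilde O(\sqrt\zeta)\qquad\text{for all }a\ne b.\tag{11}$$

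Let $\nu_i'$ be the conditional law of row $i$, frozen once that player has written $\lceil\zeta n\rceil$ bits. Put $W_i'=\mathbb E_{\nu_i'}W_i$. Let $S_a$ be the set of players of colour $a$ who write more than this many bits, so that $|S_a|\le\zeta n$. Then
$$\overline V_a=F_a+R_a,\qquad F_a=\sum_{i\text{ of colour }a}W_i',\qquad R_a=\sum_{i\in S_a}(\overline W_i-W_i').$$

For each colour, choose either the frozen laws or the unfrozen laws, and form the product measure $\nu$ over all rows. At each step of the protocol at most one factor changes, and its conditional mean is preserved. Hence $\mathbb E\nu=\mathsf P^{\otimes m}$. By Markov's inequality, except with negligible probability, $\nu(\mathcal G^c)$ is negligible for all $2^d$ choices. We use this in both remaining steps.

*Bounding $R_a$.* We have $\sum_{i\in S_a}W_i=\hat X_{S_a}^{\mathsf T}\Lambda\hat X_{S_a}-\tau I$, where $\Lambda$ is diagonal, $\|\Lambda\|\le2$ and $0\le\tau\le2\zeta$. By (7), on $\mathcal G$ this matrix has norm $O(1)$. The product of two such matrices of different colours has norm $\widetilde O(\sqrt\zeta)$. Hold the sets $S_a,S_b$ fixed, and integrate against the four measures $\nu$ given by the choices for colours $a$ and $b$. We obtain
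$$\|R_a\|=O(1),\qquad\|R_aR_b\|=\widetilde O(\sqrt\zeta).$$

*Bounding $F_a$.* Write $W_i'=N_i-\omega_i'I/n$, where $N_i=\mathbb E_{\nu_i'}[\hat x_i\hat x_i^{\mathsf T}/\ell]\succeq0$ and $\omega_i'\le2$. By (8), the norms of $N_i$ and $W_i'$ are $O(\zeta)$ throughout every run of the protocol. Integrating the first bound in (7) against $\bigotimes_i\nu_i'$ gives $\sum_iN_i\preceq CI$ at the end. Therefore
$$\sum_iW_i'^{\,2}\preceq\sum_i\big(C\zeta N_i+8I/n^2\big)\preceq C\zeta I.\tag{12}$$

For $\lambda=\pm\zeta^{-1/2}$ and large $n$, we always have $\|\lambda W_i'\|\le1/2$. As the protocol runs, consider
$$\Psi=\operatorname{tr}\exp\sum_{i\text{ of colour }a}\log(I+\lambda W_i').$$
Each step changes at most one $W_i'$ and preserves its conditional mean. By Fact 6, $\Psi$ is a supermartingale, and it starts at $n$. So, except with negligible probability, its final value is at most $e^{\log^2n}$.

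Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the bound (12) now gives $\lambda F_a\preceq(\log^2n+C)I$. Using both signs of $\lambda$, we get $\|F_a\|=\widetilde O(\sqrt\zeta)$. Together with the bounds on $R_a$, this proves (11). ∎

*Proof of Theorem 3.* Let $f(x_1,\dots,x_m)$ be the acceptance probability of the noisy protocol above. Draw $v\sim N(0,I/n)$. Let $\chi(v)\in[0,1]$ be a smooth function with bounded gradient, equal to $1$ for $\|v\|^2\le2$ and to $0$ for $\|v\|^2\ge4$. Define
$$[Z]=\mathbb E_v\Big(\chi(v)\,\mathbb E_{\mathsf P_{\theta,v}^{\otimes m}}(fZ)\Big),\qquad\Phi(\theta)=[1].$$
Differentiating the product of the densities gives $\Phi'(\theta)=n[v^{\mathsf T}\mathcal E_1v]$.

Put $E_i=x_ix_i^{\mathsf T}-I$. For distinct $i_1,\dots,i_j$ forming a set $S$, let $B=E_{i_1}\cdots E_{i_j}$ and $\ell_{-S}=\prod_{i\notin S}\ell(x_i)$. We have $\nabla_v\ell(x_i)=2\theta E_iv$. Gaussian integration by parts therefore gives
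$$n\,\mathbb E_v\big(\chi\,\ell_{-S}\,v^{\mathsf T}Bv\big)=\mathbb E_v\Big(\chi\,\ell_{-S}\operatorname{tr}B+2\theta\chi\sum_{i\notin S}\frac{\ell_{-S}}{\ell(x_i)}\,v^{\mathsf T}E_iBv+\ell_{-S}\,\nabla\chi^{\mathsf T}Bv\Big).$$
Multiply by $n^{-j}f$, sum over the tuples, and average over $\mu^{\otimes m}$. The last term becomes $\mathbb E_v\mathbb E_{\mathsf P^{\otimes m}}(f\,\nabla\chi^{\mathsf T}\mathcal E_jv)$. This is exponentially small, because $\|\mathcal E_j\|\le(2m)^j$ and $\nabla\chi$ vanishes unless $2\le\|v\|^2\le4$. Hence
$$n[v^{\mathsf T}\mathcal E_jv]=[\operatorname{tr}\mathcal E_j]+2\theta n[v^{\mathsf T}\mathcal E_{j+1}v]+o(1).$$
Iterating, and using $\operatorname{tr}\mathcal E_1=0$, we get
$$\Phi'(\theta)=\sum_{j=2}^{d-1}(2\theta)^{j-1}[\operatorname{tr}\mathcal E_j]+(2\theta)^{d-1}n[v^{\mathsf T}\mathcal E_dv]+o(1).$$

Acceptance is determined by $\Pi$, so $|\mathbb E(fZ)|\le\mathbb E|\overline Z|$ for each $v$. Fix an even $d\ge24/\delta$, so that $\zeta^{d/4}\le n^{-2}$. By Lemmas 13 and 14, $\Phi'(\theta)=o(1)$ uniformly in $\theta$. Thus
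$$\Phi(1/8)-\Phi(0)=o(1).\tag{13}$$
The estimate is uniform over deterministic protocols of cost at most $n^{2-\delta}$, so it also holds for randomised ones.

For $\theta=0$, Fact 5 gives $\|A\|\le1.03$ with probability $1-o(1)$, once $L$ is a large enough absolute constant. For $\theta=1/8$, we have $\|v\|^2\to1$ and $\sum_jv_j^4\to0$ in probability, and
$$\mathbb E_{\mathsf P}\langle x,v\rangle^2=\|v\|^2+2\theta\Big(\|v\|^4-\sum_jv_j^4\Big)\to\frac54.$$
By Chebyshev's inequality, $\|A\|\ge\|Av\|/\|v\|\ge1.11$ with probability $1-o(1)$.

In both cases the promise $1\le\|A\|\le C$ holds with probability $1-o(1)$, by Fact 5 and because the columns are unit vectors. Comparing a correct estimate with $1.07$ would therefore give $\Phi(1/8)-\Phi(0)\ge1/3-o(1)$. This contradicts (13). ∎

## 6 Conclusions and open problems

The communication method of [1] reaches the quartic exponent once the number of players grows with $K$. The resulting bounds hold against any preprocessing of individual rows. Three questions remain.

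1. Can the bound $K^{2-o(1)}$ in Theorem 3 be improved to $\Omega(K^2)$, and extended to $\Omega(kK)$ for $k\le K$ players?
2. Do the quartic bounds survive polynomial-size preprocessing of every row and every column? Our proofs rely on the players having independent inputs, which fails in that setting.
3. What is the optimal dependence on the condition number and the accuracy in Theorem 2?
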